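# Selectively Attentive Users: Minimax Limits of Data Filtering in Comparison Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Li (2025) collect preference labels from the users of a large language model (LLM) by showing them responses from two models with a known win rate. They infer one attentiveness level per user, discard the casual users, and suggest that letting attentiveness vary with the sample would allow finer filters. We determine the best error rate that any such filter can reach.

We consider a linear Bradley–Terry reward in fixed dimension, with a known feature density bounded above and below on a ball. There are $m$ users with $n$ labels each, and $N=mn$. A fraction $\gamma\le 1/2$ of users have an unknown $\beta$-Hölder attentiveness function, and the others are fully attentive. If the win rate is known and fixes the scale of the reward, then for all $m$ above a constant the minimax error is of order
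$$
\frac1{\sqrt N}+\gamma\min\Big\{(N\gamma^2)^{-\frac{\beta+1}{2\beta+3}},\ \frac{1}{\sqrt n\,\min\{n,\log(e+m\gamma^2)\}^{3/2}}\Big\}.
$$
An oracle filter attains $N^{-1/2}$. For fixed $\gamma$, however, no data-driven filter improves on the rate obtained by deleting the user identities, until $n$ reaches $m^{2\beta+2}$ up to logarithms. This holds even if every user is at least 99% attentive on every sample and prefers the stronger model at exactly the right frequency. If the win rate is unknown, the error stays at least of order $\gamma/n^2$ however many users take part.

## 1 Introduction

The alignment of LLMs relies on pairwise preference labels (Ouyang et al., 2022; Rafailov et al., 2023). A cheap source of such labels is the *comparison mode*, where a user sees two responses to their own prompt and clicks one. Some users click without reading. Since each comparison is labeled only once, they cannot be detected through disagreement with other annotators.

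Cai and Li (2025) address this by drawing the two responses from different models A and B. An attentive user prefers A with a known probability $\mu$, while a random clicker does so with probability $1/2$. A long enough voting record therefore reveals the user's attentiveness, and the data can be filtered before training.

This argument treats attentiveness as one number per user. Yet a user may read short responses and skim long ones. In their concluding section, Cai and Li propose letting attentiveness depend on the sample, and filtering samples as well as users. The proposal is plausible: if most users are fully attentive, their labels alone determine the reward at the parametric rate, and each user's history should help to find them.

In this paper, we find the minimax error in this extended model, up to constant factors. We work with linear rewards in fixed dimension and attentiveness functions of any finite smoothness.

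- We construct two populations with different rewards that no procedure can reliably tell apart. In both, every user's A/B record has exactly the law of a perfect annotator's. The resulting lower bound covers user-level filters, sample-level filters, reweighting and joint fitting (Theorem 1).
- We give matching estimators. The optimal rate is the better of two rates: one from anonymous votes near the decision boundary, and one from individual histories. Combining the two sources does not gain even a logarithmic factor. The oracle rate is attainable exactly when $m\gamma^2$ stays bounded.
- We find the rate when $\mu$ is unknown (Theorem 2). We also find the rate for estimating $\mu$ itself in the original model of Cai and Li, when at least half the users are fully attentive and the rest follow an arbitrary distribution (Theorem 3).

Each of the two rates has a predecessor. The first has the exponent of maximum score estimation (Kim and Pollard, 1990; Horowitz, 1992, 1993). The second is a finite-record analogue of the one-sided Gaussian contamination rate of Carpentier et al. (2021), whose polynomial techniques we adapt. The main new step is a single construction that defeats both sources of information. Appendix A discusses related work further.

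## 2 Reward Modeling and User Behavioral Model

### 2.1 Reward Modeling

A sample consists of a prompt and one response from each model. We represent it by the difference $x\in\mathbb R^d$ between the feature vectors of the two responses. An attentive user prefers A with probability $p_\theta(x)=\sigma(\langle\theta,x\rangle)$, where $\sigma$ is the sigmoid function. Write
$$
a_\theta(x)=2p_\theta(x)-1=\tanh(\langle\theta,x\rangle/2),\qquad \mu(\theta)=\mathbb E\,p_\theta(x).
$$

**Assumption 1.** The dimension $d\ge2$ is fixed. The vector $x$ has a known density $\pi$ on the unit ball $\mathbb B$, bounded above and away from zero. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d\setminus\{0\}$ with nonempty interior.

Fix an interior point $\theta_0$ and put $\mu=\mu(\theta_0)$. Knowing the win rate means knowing that $\theta$ lies in $\Theta_\mu=\{\theta\in\Theta:\mu(\theta)=\mu\}$. The next assumption expresses the asymmetry between the models: sharper preferences raise the win rate of A.

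**Assumption 2.** $\langle\theta,\nabla\mu(\theta)\rangle>0$ for all $\theta\in\Theta$.

**Example 1. Two different models.** Let $\pi(x)\propto1+\langle v,x\rangle/2$ for a unit vector $v$. By symmetry, $\langle\theta,\nabla\mu(\theta)\rangle$ is a positive multiple of $\langle v,\theta\rangle$. Assumption 2 thus holds whenever $\langle v,\theta\rangle>0$ on $\Theta$.

**Example 2. Two draws from one model.** Here $\pi(x)=\pi(-x)$, so $\mu(\theta)\equiv1/2$ and $\Theta_\mu=\Theta$. The win rate carries no information.

Under Assumption 2, the win rate recovers the length of $\theta$ from its direction. Let $\Pi_\vartheta$ denote the orthogonal projection onto $\vartheta^\perp$.

**Lemma 1.** *Under Assumptions 1 and 2, there is $c>0$ such that $\|\Pi_\vartheta\theta\|\ge c\|\theta-\vartheta\|$ for all $\theta,\vartheta\in\Theta_\mu$.*

All proofs are in Appendix B.

### 2.2 Sample-Level Attentiveness

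User $j=1,\dots,m$ has an attentiveness function $\eta_j:\mathbb B\to[0,1]$ and labels $n$ samples drawn independently from $\pi$. Given $\eta_j$ and the samples, the labels are independent, with
$$
\mathbb P\big(z_i^{(j)}=1\mid x_i^{(j)}=x,\ \eta_j\big)=\tfrac12+\eta_j(x)\big(p_\theta(x)-\tfrac12\big). \tag{1}
$$
Equivalently, $s=2z-1$ has conditional mean $\eta_j(x)a_\theta(x)$. Constant functions $\eta_j$ give the behavioral model of Cai and Li.

Let $\mathcal H_0$ contain all Borel functions from $\mathbb B$ to $[0,1]$. For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, let $\mathcal H_\beta$ contain those whose partial derivatives up to order $\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$. The $\eta_j$ are jointly measurable random functions, drawn independently from an unknown law $\mathcal P_\eta$ on $\mathcal H_\beta$ with
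$$
\mathcal P_\eta(\eta\equiv1)\ge1-\gamma .
$$
We call a user *attentive* if $\eta_j\equiv1$, and *selective* otherwise.

For $S\subseteq\Theta$, the minimax error $\mathcal E(S)$ is the infimum of all $\epsilon$ for which some estimator satisfies
$$
\sup_{\theta\in S,\ \mathcal P_\eta}\mathbb P\big(\|\hat\theta-\theta\|>\epsilon\big)\le\tfrac14 .
$$
The estimator sees all samples, labels and user identities, and knows $S,\pi,\gamma,\beta$. Any filter followed by any training method is such an estimator. Throughout, constants may depend on $d,\pi,\Theta,\theta_0,\beta$, but never on $m,n,\gamma$.

## 3 Limits of Attentiveness Inference

We first record two benchmarks. Recall that $N=mn$. In all results, $m\ge m_0$ for a constant $m_0$, $n\ge1$, and $0<\gamma\le1/2$.

**Lemma 2.** *Under Assumption 1, error $O(N^{-1/2})$ is attainable if an oracle reveals which users are attentive. It is also attainable if every $\eta_j$ is constant and $\mu\ne1/2$ is known.*

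### 3.1 Minimax Rate with a Known Win Rate

Put $M=m\gamma^2$, $L=\lceil\log(e+M)\rceil$ and $k=\min\{n,L\}$. Define
$$
\rho_{\rm pool}=\gamma\,(N\gamma^2)^{-\frac{\beta+1}{2\beta+3}},\qquad 
\rho_{\rm user}=\frac{\gamma}{\sqrt n\,k^{3/2}} .
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $\beta\ge0$,*
$$
\mathcal E(\Theta_\mu)\asymp N^{-1/2}+\min\{\rho_{\rm pool},\rho_{\rm user}\}.
$$
*The lower bound remains valid for populations in which every user has $\eta_j(x)\ge0.99$ for all $x$ and prefers A with probability exactly $\mu$.*

For such populations, the input to the EM algorithm of Cai and Li has the same law as if all users were perfect. The theorem shows that an unavoidable error remains even for procedures that inspect the samples.

The construction starts from two rewards at distance $\epsilon$. Inattention can weaken a preference but cannot reverse it. Selective users can therefore hide the difference between the rewards only where preferences are strong enough to be weakened. We divide the samples into three zones by their distance from the decision boundary.

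In the inner zone nothing is hidden, but few samples fall there. In the middle zone the selective users match the first moment of the voting behavior. In the outer zone they match $k$ moments, which defeats tests based on whole histories. Matching $k$ moments needs $k^2$ times more room than matching one, and the middle zone is what prevents a loss of powers of $k$ in the bound.

### 3.2 Minimax Rate with an Unknown Win Rate

Cai and Li give a consistency result for unknown $\mu$ under parametric assumptions on $\mathcal P_\eta$ (their Theorem 3). Without such assumptions, not knowing $\mu$ is costly.

**Theorem 2.** *Under Assumption 1, for every fixed $\beta\ge0$, we have $\mathcal E(\Theta)\asymp N^{-1/2}+\rho_{\rm user}$.*

For fixed $n$ and $\gamma$, the error stays of order $\gamma/n^2$ as $m\to\infty$. The same is true for the symmetric design of Example 2. Thus the asymmetry between the models has a use apart from filtering: it makes consistent estimation possible from records of bounded length.

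The same rate governs the original model, in which only the votes are used.

**Theorem 3.** *Suppose each $\eta_j$ is a number in $[0,1]$, drawn from an arbitrary law with mass at least $1-\gamma$ at $1$. Only the labels are observed, with $\mathbb P(z_i^{(j)}=1\mid\eta_j)=\frac12+\eta_j(\mu-\frac12)$. If $\mu$ ranges over a fixed nondegenerate compact subinterval of $(1/2,1)$, its minimax estimation error is of order $N^{-1/2}+\rho_{\rm user}$.*

### 3.3 Estimators Attaining the Rates

The first estimator uses the fact that a tie remains a tie at every attentiveness level. Like the smoothed maximum score estimator, it looks for the hyperplane on which the pooled votes are balanced.

Fix a smooth kernel $K$ supported in $[-1,1]$ with
$$
\int K=1,\qquad \int t^iK(t)\,dt=0\quad(1\le i\le\lceil\beta\rceil),\qquad \int|K|\le\tfrac54 .
$$
To obtain one, take a sufficiently narrow probability bump and remove its small moments using fixed smooth functions dual to $1,t,\dots,t^{\lceil\beta\rceil}$.

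> **Algorithm 1: Pooled estimator**
>
> **Input:** the $N$ pairs $(x,s)$, without user identities.
>
> 1. Set $w=w_0(N\gamma^2)^{-1/(2\beta+3)}$ for a small constant $w_0\le1/2$. Let $K_w(t)=K(t/w)/w$ and $G(y)=(\frac14-\|y\|^2)_+\,y$.
> 2. For $\vartheta\in\Theta_\mu$ and $u=\vartheta/\|\vartheta\|$, define
> $$\omega_\vartheta(x)=\frac{K_w(\langle u,x\rangle)\,G(\Pi_\vartheta x)}{\pi(x)},\qquad \hat\Psi(\vartheta)=\frac1N\sum_{(x,s)}s\,\omega_\vartheta(x)-\mathbb E_\pi[a_\vartheta\omega_\vartheta].$$
>
> **Output:** a minimizer $\hat\theta$ of $\|\hat\Psi\|$ over $\Theta_\mu$.

The second estimator uses the identities. On a region where $a_\theta>0$, attentive users have the largest mean vote. Their mean is therefore the upper endpoint of a mixing distribution. The following routine estimates such an endpoint, and Appendix B.4 applies it to $3d$ fixed regions to recover $\theta$.

> **Algorithm 2: Endpoint estimator**
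>
> **Input:** numbers $\xi_{ji}\in[-1,1]$ for $j\le m$, $i\le n$, and $\delta\in(0,1)$.
>
> 1. Let $\kappa$ be the largest integer in $[1,n]$ with $10^\kappa\le\delta\gamma\sqrt m/9$, or $1$ if there is none. Set $q=\lfloor n/\kappa\rfloor$, $\lambda=\frac12\sqrt{\kappa/n}$ and $\zeta=10^\kappa/(\delta\sqrt m)$.
> 2. For $0\le l\le\kappa$, compute $\hat m_l=\frac1m\sum_j\prod_{i\le ql}(1+\lambda\xi_{ji})$.
> 3. Write $\mathsf T_\kappa(2y-1)=\sum_lc_ly^l$, where $\mathsf T_\kappa$ is the Chebyshev polynomial. Let $\hat Y=\sup\{y>0:\sum_lc_l\hat m_ly^{-l}>1+\zeta\}$, with $\sup\emptyset=0$.
>
> **Output:** $\hat b=(\hat Y^{1/q}-1)/\lambda$.

## 4 Implications for Data Filtering and LLM Alignment

The table summarizes the rates for estimating $\theta$.

| Attentiveness | What the platform knows | Order of the error |
|---|---|---|
| Constant per user | $\mu\neq1/2$ | $N^{-1/2}$ |
| Sample-level | Which users are attentive | $N^{-1/2}$ |
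| Sample-level | $\mu$, under Assumption 2 | $N^{-1/2}+\min\{\rho_{\rm pool},\rho_{\rm user}\}$ |
| Sample-level | Neither | $N^{-1/2}+\rho_{\rm user}$ |

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\mu$ is known.*

1. *If $M\ge200$ and $n\le M^{2\beta+2}/L^{6\beta+9}$, then $\mathcal E(\Theta_\mu)\asymp\rho_{\rm pool}$. Algorithm 1 attains this rate without user identities.*
2. *Along any sequence of $(m,n,\gamma)$, we have $\mathcal E(\Theta_\mu)=O(N^{-1/2})$ if and only if $\gamma m=O(\sqrt m)$.*
3. *Consider any procedure that outputs a rule $\mathbb B\to\{\mathrm A,\mathrm B\}$ for naming the better response. For some admissible $(\theta,\mathcal P_\eta)$, with probability at least $1/4$, the rule is wrong on a set of $\pi$-measure at least $c\,\mathcal E(\Theta_\mu)$.*

For example, take $\beta=0$, 1% selective users, $n\le m$ and $m\to\infty$. The best possible error is of order $N^{-1/3}$, whether the labels come one per user or in long histories. An oracle that removed this 1% would restore $N^{-1/2}$. Part 3 shows that the loss appears in the ranking of responses, even for a learner that never estimates $\theta$.

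These statements concern rates. They do not exclude constant-factor gains from filtering, and they do not conflict with the experiments of Cai and Li, which simulate constant attentiveness.

## 5 Discussions and Conclusions

The comparison-mode pipeline has two ingredients: a known win rate and a record for each user. With nonparametric sample-level attentiveness, the first turns a persistent error into a vanishing one. The second changes the rate only when records are very long relative to $m\gamma^2$.

Several questions remain open. We do not track the dependence on $d$, and our estimators use $\pi$, $\gamma$ and $\beta$. The lower bounds do not cover a fixed parametric family of attentiveness functions. Nor do they cover a platform that actively selects nearly tied pairs. That option deserves study, since the hard populations differ mainly near the decision boundary.

## Appendix A: Related Work

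### A.1 Annotator Reliability in Preference Learning

Chen et al. (2013), Cai and Li (2025) and Shejole et al. (2026) assign one reliability parameter to each annotator. Xing (2026) lets attention vary across queries, and proves non-identifiability results and information bounds that grow as attention vanishes. Our lower bound holds with attention close to one everywhere and with an identifiable reward. It also accounts for repeated labels from each user.

### A.2 Binary Response Models

After pooling, (1) is a binary response model whose regression function has the sign of $\langle\theta,x\rangle$. The maximum score estimator (Manski, 1975) converges at rate $N^{-1/3}$ (Kim and Pollard, 1990). Under smoothness of order $h$, the optimal rate is $N^{-h/(2h+1)}$ (Horowitz, 1992, 1993). This is the exponent of $\rho_{\rm pool}$ with $h=\beta+1$. Those results concern i.i.d. observations, where a lower bound need only control one regression function. With user identities, it must control the joint law of an entire history while leaving most users perfect.

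### A.3 Contamination and Learning from Batches

Qiao and Valiant (2018) show that a fraction $\gamma$ of adversarial batches of size $n$ causes error $\gamma/\sqrt n$ in distribution learning. Hanneke and Kpotufe (2022) show that multitask learners can fail to match an oracle that knows the quality of the sources. Corollary 1 is in the same spirit.

For $m$ Gaussian observations with a fraction $\gamma\le 1/2$ of one-sided mean shifts, Carpentier et al. (2021) obtain the rate $\gamma/\log^{3/2}(m\gamma^2)$ when $m\gamma^2$ is large. They use moment matching, following Lepski et al. (1999), and Chebyshev polynomials applied to a Laplace transform. Lemmas 3 and 4 below adapt these two ideas to records of finite length, where the rate saturates at $\gamma/n^2$.

Tian et al. (2017) and Vinayak et al. (2019) estimate a binomial mixing law in Wasserstein distance, for which the corresponding floor is $1/n$. Theorem 3 concerns the endpoint of that law.

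## Appendix B: Theoretical Discussions

### B.1 Moment Matching

Let $\bar a=\max_{\theta\in\Theta,x\in\mathbb B}|a_\theta(x)|<1$ and $\|f\|_\pi^2=\mathbb E_\pi f^2$. For a random function $f$ with $|f|\le\bar a$, let $Q_f$ be the law of one user's record: given $f$, it consists of $n$ i.i.d. pairs $(x,s)$ with $x\sim\pi$ and $\mathbb E[s\mid x]=f(x)$.

We use the Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric and bounds total variation. Its square is jointly convex and subadditive over products. Hence, for any coupling of $f$ and $f'$,
$$
H^2(Q_f,Q_{f'})\le Cn\,\mathbb E\|f-f'\|_\pi^2. \tag{2}
$$

All our lower bounds use the two-point method. If two admissible data laws have Hellinger distance at most $1/4$, every test errs with probability at least $3/8$ under one of them. If their parameters are at distance $\epsilon$, the minimax error is then at least $\epsilon/2$.

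**Lemma 3.** *Let $h\ge1$ be an integer and $T=9h^2/\gamma$. There are random variables $\tau\in[0,T]$ and $\tau'\in[0,T-1]$, each nonzero with probability at most $\gamma/4$, with the following property. If $F,v$ are functions with $|F-\lambda v|\le\bar a$ for all $\lambda\in[0,T]$, then*
$$
H^2\big(Q_{F-\tau v},\,Q_{F-(1+\tau')v}\big)\le2\gamma^2\sum_{i=h+1}^n\binom ni\Big(\frac{T^2\|v\|_\pi^2}{1-\bar a^2}\Big)^i. \tag{3}
$$

*Proof.* Equip polynomials of degree at most $h$ with the supremum norm on $[1,T]$. Markov's polynomial inequality gives
$$
\|p'\|\le\frac{2h^2}{T-1}\|p\|\le\frac\gamma4\|p\|.
$$
Taylor expansion at $1$ then gives $|p(0)-p(1)|\le(e^{\gamma/4}-1)\|p\|\le\frac\gamma2\|p\|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[1,T]$, of total variation at most $\gamma/2$, with $\int p\,d\nu=p(0)-p(1)$ for all such $p$. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have equal mass, at most $\gamma/4$. Let $\tau$ have law proportional to $\delta_0+\nu_-$, and let $1+\tau'$ have law proportional to $\delta_1+\nu_+$.

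The differences $\Delta_i=\mathbb E\tau^i-\mathbb E(1+\tau')^i$ vanish for $i\le h$. For larger $i$, we have $|\Delta_i|\le1+\gamma T^i/4\le\gamma T^i$.

The density of $Q_{F-\lambda v}$ with respect to $Q_F$ is $\prod_{l\le n}(1-\lambda W_l)$, where
$$
W_l=\frac{s_lv(x_l)}{1+s_lF(x_l)}.
$$
Under $Q_F$ these variables are i.i.d., with mean zero and variance $\mathbb E_\pi[v^2/(1-F^2)]$. Their products over distinct index sets are therefore orthogonal. Since $\mathbb P(\tau=0)\ge1/2$, we also have $Q_{F-\tau v}\ge Q_F/2$. Bounding $H^2$ by the $\chi^2$ divergence yields
$$
H^2\le2\,\mathbb E_{Q_F}\Big(\frac{dQ_{F-\tau v}}{dQ_F}-\frac{dQ_{F-(1+\tau')v}}{dQ_F}\Big)^2=2\sum_i\binom ni\Delta_i^2\,(\mathbb EW_1^2)^i,
$$
which gives (3). ∎

### B.2 Proof of the Lower Bound in Theorem 1

For every small $\epsilon>0$ there is $\theta_1\in\Theta_\mu$ with $\|\theta_1-\theta_0\|=\epsilon$. Indeed, the sphere of radius $\epsilon$ about $\theta_0$ is connected, and by Assumption 2 the win rate takes values on both sides of $\mu$ on it.

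Write $a_b=a_{\theta_b}$ for $b\in\{0,1\}$, and $D=a_1-a_0$. Then $\mathbb E_\pi D=0$, and $D$ and its derivatives up to order $\lceil\beta\rceil$ are $O(\epsilon)$.

Taking all users attentive and applying (2) gives the lower bound $cN^{-1/2}$. This suffices when $M<1$, because then $\rho_{\rm user}\le N^{-1/2}$. Assume now that $M\ge1$, and set
$$
\epsilon=c_*\min\{\rho_{\rm pool},\rho_{\rm user}\},\quad T_1=\frac9\gamma,\quad T_2=\frac{9k^2}\gamma,\quad w_r=(C_*\epsilon T_r)^{\frac1{\beta+1}}\quad(r=1,2).
$$
We first choose $C_*\ge\max\{1,2/\|\theta_0\|\}$ large, and then $c_*\le1$ small. The constants $C,c$ below depend on neither.

Since $\epsilon T_2\le9c_*\sqrt{k/n}\le9c_*$, we can make $w_2$ smaller than any prescribed constant. In particular,
$$
C_*\epsilon\le w_1\le w_2\le k^2w_1 .
$$

**Step 1: Three zones.** Let $t=\langle\theta_0,x\rangle/\|\theta_0\|$. Fix a smooth even function $\varphi$, nondecreasing in $|t|$, that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Put $\varphi_r(x)=\varphi(t/w_r)$. Then $\varphi_1\ge\varphi_2$ and $\mathbb E_\pi(1-\varphi_r)\le Cw_r\le1/2$.

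Let $d_r=\mathbb E_\pi[D\varphi_r]/\mathbb E_\pi\varphi_r$. As $\mathbb E_\pi D=0$, we have $|d_r|\le C\epsilon w_r$. Decompose $D=D_0+D_1+D_2$ into the mean-zero functions
$$
\begin{aligned}
D_0&=D(1-\varphi_1)+d_1\varphi_1,\\
D_1&=(D-d_1)(\varphi_1-\varphi_2)+(d_2-d_1)\varphi_2,\\
D_2&=(D-d_2)\varphi_2 .
\end{aligned}
$$
For a suitable constant $C_1$, the last two are bounded in absolute value by the even functions
$$
\bar D_1=C_1\epsilon(\varphi_1-\varphi_2+w_2\varphi_2),\qquad \bar D_2=C_1\epsilon\varphi_2 .
$$

Because $\pi$ is bounded above and below, there are $\alpha_r^\pm\in[1,C]$ for which
$$
v_r^0=\bar D_r\big(\alpha_r^+\mathbf 1_{t>0}-\alpha_r^-\mathbf 1_{t<0}\big)
$$
has mean zero. Put $v_r^1=v_r^0+D_r$. For $b\in\{0,1\}$, the function $v_r^b$ is smooth, has mean zero, satisfies $t\,v_r^b\ge0$, and vanishes on $\{|t|\le w_r\}$. Its derivatives of order $i\le\lceil\beta\rceil$ are bounded by $C\epsilon w_r^{-i}$. Moreover,
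$$
\|D_0\|_\pi^2\le C\epsilon^2w_1,\qquad\|v_1^b\|_\pi^2\le C\epsilon^2w_2,\qquad\|v_2^b\|_\pi^2\le C\epsilon^2. \tag{4}
$$

**Step 2: Admissible users.** We claim that, for any coefficients $\lambda_{rb'}\in[0,T_r]$,
$$
a_b-\sum_{r,b'}\lambda_{rb'}v_r^{b'}=\eta\,a_b\quad\text{for some }\eta\in\mathcal H_\beta\text{ with }\eta\ge0.99. \tag{5}
$$

On $\{|t|\ge w_r\}$ we have
$$
\operatorname{sgn}(t)\langle\theta_b,x\rangle\ge\|\theta_0\|w_r-\epsilon\ge\|\theta_0\|w_r/2.
$$
There, $a_b$ has the sign of $t$ and $|a_b|\ge cw_r$. So $g=T_rv_r^{b'}/a_b$, extended by zero, is smooth and nonnegative. By the product and quotient rules, its derivatives of order $0\le i\le\lceil\beta\rceil$ are bounded by
$$
CT_r\epsilon\,w_r^{-1-i}=(C/C_*)\,w_r^{\beta-i}.
$$

If $\beta>0$, the increment of a derivative of order $\ell$ between $x$ and $x'$ is consequently at most
$$
(C/C_*)\,w_r^{\beta-\ell}\min\{1,\|x-x'\|/w_r\}\le(C/C_*)\|x-x'\|^{\beta-\ell}.
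$$
The function $1-\eta$ is a sum of four such functions $g$, with weights in $[0,1]$. A large $C_*$ therefore gives (5).

**Step 3: Two populations.** Apply Lemma 3 with $h=1$ for $r=1$ and with $h=k$ for $r=2$. Take all four variables $\tau_r,\tau_r'$ independent. Under $\theta_b$, let a user's mean vote be
$$
f^b=a_b-\sum_{r=1}^2\big(\tau_rv_r^b+\tau_r'v_r^{1-b}\big).
$$
All four variables vanish with probability at least $1-\gamma$. By (5), this population is admissible and has $\eta\ge0.99$. Also $\mathbb E_\pi f^b=2\mu-1$ for every realization, so each user prefers A with probability exactly $\mu$.

Let $\tilde f^b$ be obtained by replacing each $\tau_r$ with $1+\tau_r''$, where $\tau_r''$ is an independent copy of $\tau_r'$. Then
$$
\tilde f^b=(a_b-v_1^b-v_2^b)-\sum_r\big(\tau_r''v_r^b+\tau_r'v_r^{1-b}\big).
$$
The random sum has the same law for both values of $b$. The deterministic parts differ by $D-D_1-D_2=D_0$.

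**Step 4: Indistinguishability.** Since $\epsilon\le c_*\rho_{\rm pool}$,
$$
\Lambda:=N\epsilon^2w_1=(9C_*)^{\frac1{\beta+1}}N\gamma^2(\epsilon/\gamma)^{\frac{2\beta+3}{\beta+1}}\le9C_*c_*^2 .
$$

*Inner zone.* By (2) and (4), $mH^2(Q_{\tilde f^0},Q_{\tilde f^1})\le C\Lambda$.

We pass from $f^b$ to $\tilde f^b$ one variable at a time. At each replacement we condition on the other variables, apply (3), and use convexity. The hypothesis of Lemma 3 holds by (5).

*Middle zone.* Put $y=nT_1^2\|v_1^b\|_\pi^2/(1-\bar a^2)$. By (4), $w_2\le k^2w_1$ and $k^2\le C\sqrt M$,
$$
y\le Ck^2\Lambda/M\le C\Lambda/\sqrt M\le1
$$
for small $c_*$. Replacing $\tau_1$ therefore costs
$$
mH^2\le2M\sum_{i\ge2}y^i/i!\le C\Lambda^2 .
$$

*Outer zone.* If $k=n$, the sum in (3) is empty. Otherwise $k=L$, so $Me^{-k}\le1$. For $i>k$ we have $\binom ni\le(en/k)^i$. Since $\epsilon\le c_*\rho_{\rm user}$,
$$
y':=\frac{en}{k}\cdot\frac{T_2^2\|v_2^b\|_\pi^2}{1-\bar a^2}\le\frac{Cn\epsilon^2k^3}{\gamma^2}\le Cc_*^2\le\frac1e
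$$
for small $c_*$. Replacing $\tau_2$ therefore costs
$$
mH^2\le2M\sum_{i>k}(y')^i\le4Me^{-k}y'\le Cc_*^2. \tag{6}
$$

The triangle inequality over these five comparisons gives $H(Q_{f^0}^{\otimes m},Q_{f^1}^{\otimes m})\le1/4$ once $c_*$ is small. Hence $\mathcal E(\Theta_\mu)\ge\epsilon/2$. ∎

### B.3 Analysis of the Pooled Estimator

*Proof of Lemma 1.* Note that $\Pi_\vartheta\theta=\Pi_\vartheta(\theta-\vartheta)$. If the lemma fails, there are distinct $\theta_i,\vartheta_i\in\Theta_\mu$ whose normalized differences $v_i$ satisfy $\Pi_{\vartheta_i}v_i\to0$. By Rolle's theorem, some $\bar\theta_i$ on the segment between them has $\langle\nabla\mu(\bar\theta_i),v_i\rangle=0$.

Pass to a subsequence with $\vartheta_i\to\vartheta$, $v_i\to v$ and $\bar\theta_i\to\bar\theta\in\Theta$. Both $\vartheta$ and $\bar\theta-\vartheta$ are parallel to $v$, so $\bar\theta$ is too. Thus $\langle\nabla\mu(\bar\theta),\bar\theta\rangle=0$, contradicting Assumption 2. ∎

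**Proposition 1.** *Under Assumptions 1 and 2, if $\theta\in\Theta_\mu$ and $M\ge200$, then Algorithm 1 satisfies $\|\hat\theta-\theta\|\le C\rho_{\rm pool}$ with probability at least $3/4$.*

*Proof.* Let $\hat\gamma$ be the realized fraction of selective users. Chebyshev's inequality gives $\mathbb P(\hat\gamma>1.2\gamma)\le25/(m\gamma)\le1/8$. Condition on functions $\eta_1,\dots,\eta_m$ with $\hat\gamma\le1.2\gamma$.

The $N$ observations are now independent. The average attentiveness is $\bar\eta=1-\hat\gamma g$ with $g\in\mathcal H_\beta$, since this class is convex and closed under $\eta\mapsto1-\eta$. Let $\Psi$ be the conditional mean of $\hat\Psi$, and put $Z=\hat\Psi-\Psi$.

**Step 1: The mean.** Write $x=y+tu$ with $y\in u^\perp$. As $w\le w_0\le1/2$, the support of $K_w(t)G(y)$ lies in $\mathbb B$, and
$$
\Psi(\vartheta)=\int_{u^\perp}G(y)\int K_w(t)\,(\bar\eta a_\theta-a_\vartheta)(y+tu)\,dt\,dy .
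$$
Since $a_\vartheta(y)=0$,
$$
(\bar\eta a_\theta-a_\vartheta)(x)=\bar\eta(x)a_\theta(y)+\big[(a_\theta-a_\vartheta)(x)-(a_\theta-a_\vartheta)(y)\big]-\hat\gamma g(x)\big[a_\theta(x)-a_\theta(y)\big].
$$

The second term contributes $O(w\|\theta-\vartheta\|)$ to $\Psi$.

The third term contributes $O(\gamma w^{\beta+1})$. This is immediate for $\beta=0$. For $\beta>0$, replace $g(y+tu)$ by its Taylor polynomial of degree $\ell$ in $t$, which changes $g(x)[a_\theta(x)-a_\theta(y)]$ by $O(|t|^{\beta+1})$. The resulting product is smooth with bounded derivatives and vanishes at $t=0$. Its integral against $K_w$ is therefore $O(w^{\lceil\beta\rceil+1})$.

The first term contributes $V=\int\tilde\eta(y)a_\theta(y)G(y)\,dy$, where
$$
\tilde\eta(y)=\int K_w(t)\bar\eta(y+tu)\,dt\ge1-0.6\cdot\tfrac54=\tfrac14 .
$$
For $y\in u^\perp\cap\mathbb B$ we have $a_\theta(y)\langle\Pi_\vartheta\theta,y\rangle\ge c\langle\Pi_\vartheta\theta,y\rangle^2$. Hence $\langle V,\Pi_\vartheta\theta\rangle\ge c\|\Pi_\vartheta\theta\|^2$, and Lemma 1 gives $\|V\|\ge c\|\theta-\vartheta\|$. Also $V=0$ when $\vartheta=\theta$.

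Fix $w_0$ small enough to absorb the second term, and write $\rho=\rho_{\rm pool}$. Then $\gamma w^{\beta+1}\asymp(Nw)^{-1/2}\asymp\rho\le Cw$, and
$$
\|\Psi(\vartheta)\|\ge c\|\theta-\vartheta\|-C\rho,\qquad\|\Psi(\theta)\|\le C\rho. \tag{7}
$$

**Step 2: The fluctuation.** We use two standard facts (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8). First, the expected supremum of the absolute value of a centered sum of independent terms is at most twice that of its Rademacher symmetrization. Second, a separable sub-Gaussian process $X$, whose index set has covering numbers $\mathcal N(\cdot)$ in its metric, satisfies
$$
\mathbb E\sup_\vartheta|X_\vartheta|\le\mathbb E|X_\theta|+C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .
$$

Fix $R\ge w$ and consider $\|\vartheta-\theta\|\le R$. Each $\omega_\vartheta$ vanishes outside the slab $|\langle\theta,x\rangle|\le CR$, is bounded by $C/w$, and is $C/w^2$-Lipschitz in $\vartheta$. Let $N_R$ count the samples in the slab, so that $\mathbb EN_R\le CNR$.

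Given the data, each coordinate of the symmetrized process is sub-Gaussian for the metric $J\min\{1,\|\vartheta-\vartheta'\|/w\}$, where $J=C\sqrt{N_R}/(Nw)$. Its standard deviation at $\theta$ is at most $J$. For $\varepsilon\le1$, the covering number at scale $J\varepsilon$ is at most $(3R/(w\varepsilon))^d$. The two facts give
$$
\mathbb E\sup_{\|\vartheta-\theta\|\le R}\|Z(\vartheta)\|\le C\frac{\sqrt{R/N}}{w}\sqrt{\log(eR/w)}\le C\rho\,(R/w)^{3/4}.
$$

Sum over the shells with outer radii $R=2^iw$, with weights $2^{-7i/8}$, and apply Markov's inequality. With probability at least $7/8$,
$$
\|Z(\vartheta)\|\le C\rho\,(1+\|\vartheta-\theta\|/w)^{7/8}\quad\text{for all }\vartheta\in\Theta_\mu. \tag{8}
$$

**Step 3: Conclusion.** The definition of $\hat\theta$ gives
$$
\|\Psi(\hat\theta)\|\le\|\Psi(\theta)\|+\|Z(\theta)\|+\|Z(\hat\theta)\|.
$$
By (7), (8) and $\rho\le Cw$, the ratio $\chi=\|\hat\theta-\theta\|/\rho$ satisfies $\chi\le C(1+\chi)^{7/8}$. Hence $\chi$ is bounded by a constant. ∎

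### B.4 Analysis of the Endpoint Estimator

**Lemma 4.** *Suppose the rows $(\xi_{ji})_{i\le n}$ are i.i.d., and that the entries of row $j$ are conditionally i.i.d. given $\eta_j$, with mean $b_j$. Suppose $b_j\le b$ almost surely, where $b\in[-1,1]$, and $m\ge(90/\delta)^2$. Then, on an event of probability at least $1-\delta$, Algorithm 2 satisfies $\hat b\le b$. If also $\mathbb P(b_j=b)\ge1-\gamma$, then on the same event*
$$
\hat b\ge b-C_\delta\big(N^{-1/2}+\rho_{\rm user}\big).
$$

*Proof.* The choice of $\kappa$ gives $\zeta\le\max\{\gamma/9,\,10/(\delta\sqrt m)\}\le1/9$. Either $\kappa=n$ or $10^{\kappa+1}>\delta\sqrt M/9$, so $\kappa\ge c_\delta k$.

Let $S(y)=\mathsf T_\kappa(2y-1)$. Then $|S|\le1$ on $[0,1]$, and $S(1+h)\ge1+2\kappa^2h$ for $h\ge0$. The roots of $S$ are positive, so its coefficients alternate in sign and $\sum_l|c_l|=|\mathsf T_\kappa(-3)|\le6^\kappa$.

Put $Y_j=(1+\lambda b_j)^q$ and $Y=(1+\lambda b)^q$. Then $0<Y_j\le Y$ and $\mathbb E\hat m_l=\mathbb EY_j^l$. Since $\lambda\le1/2$,
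$$
\mathbb E\big[(1+\lambda\xi_{ji})^2\mid\eta_j\big]\le(1+\lambda b)^2(1+4\lambda^2).
$$
Thus $\operatorname{Var}(\hat m_l)\le Y^{2l}e^\kappa/m$. As $6\sqrt e<10$, Markov's inequality shows that, with probability at least $1-\delta$,
$$
\sum_l|c_l|\,Y^{-l}\,|\hat m_l-\mathbb E\hat m_l|\le\zeta. \tag{9}
$$

The statistic $\hat\Phi(y)=\sum_lc_l\hat m_ly^{-l}$ has mean $\mathbb E\,S(Y_j/y)$. For $y\ge Y$ this mean is at most $1$, so (9) gives $\hat\Phi(y)\le1+\zeta$. Therefore $\hat Y\le Y$ and $\hat b\le b$.

For the second claim, take $h=(2\gamma+9\zeta)/\kappa^2\le2/\kappa^2$ and $y=Y/(1+h)$. Since $S\ge-1$ on $[0,\infty)$,
$$
\mathbb E\,S(Y_j/y)\ge(1-\gamma)(1+2\kappa^2h)-\gamma\ge1+9\zeta .
$$
By (9), the error in $\hat\Phi(y)$ is at most $(1+h)^\kappa\zeta\le e^2\zeta<8\zeta$. Hence $\hat Y\ge Y/(1+h)$. Using $q\lambda\ge\frac14\sqrt{n/\kappa}$, we conclude that
$$
b-\hat b\le\frac{2h}{q\lambda}\le\frac{8(2\gamma+9\zeta)}{\sqrt n\,\kappa^{3/2}}\le C_\delta\big(N^{-1/2}+\rho_{\rm user}\big).\qquad∎
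$$

**Proposition 2.** *Under Assumption 1, $\mathcal E(\Theta)\le C(N^{-1/2}+\rho_{\rm user})$.*

*Proof.* Choose $3d$ interior points of $\mathbb B$, any $d$ of which are linearly independent. Surround them by closed balls $U_i\subset\mathbb B$, so small that every matrix with rows from $d$ distinct balls has smallest singular value at least $c$. A hyperplane through the origin then meets at most $d-1$ of the balls.

Let $I_i(\theta)=\mathbb E_\pi[a_\theta\mathbf 1_{U_i}]$. By the mean value theorem, $a_\theta(x)-a_\vartheta(x)$ equals $\langle\theta-\vartheta,x\rangle$ times a weight that is at least $c$. Hence
$$
I_i(\theta)-I_i(\vartheta)=W_i\langle\theta-\vartheta,\bar x_i\rangle
$$
for some $W_i\ge c$ and $\bar x_i\in U_i$. For any set $\mathcal I$ of $d$ indices, it follows that
$$
\max_{i\in\mathcal I}|I_i(\theta)-I_i(\vartheta)|\ge c\|\theta-\vartheta\|. \tag{10}
$$

For each ball, run Algorithm 2 with $\delta=1/(24d)$ on $\xi=\pm s\mathbf 1_{U_i}(x)$. Call the outputs $\hat b_i^\pm$, and put $\hat I_i=(\hat b_i^+)_+-(\hat b_i^-)_+$.

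If $U_i$ misses $\theta^\perp$, then $a_\theta$ has constant sign on it. For that sign, $b_j\le|I_i(\theta)|$, with equality for attentive users. For the other sign, $b_j\le0$. By Lemma 4 and a union bound, with probability at least $3/4$,
$$
|\hat I_i-I_i(\theta)|\le\epsilon_1:=C\big(N^{-1/2}+\rho_{\rm user}\big)
$$
for at least $2d$ indices.

Output any $\hat\theta\in\Theta$ with $|\hat I_i-I_i(\hat\theta)|\le\epsilon_1$ for at least $2d$ indices, or $\theta_0$ if none exists. On the event above, the index sets for $\theta$ and $\hat\theta$ share at least $d$ elements. Then (10) gives $\|\hat\theta-\theta\|\le C\epsilon_1$. ∎

### B.5 Remaining Proofs

**Upper bound in Theorem 1.** If $M<200$, then $\rho_{\rm user}\le\sqrt{200/N}$ and Proposition 2 suffices. Otherwise use whichever of Propositions 1 and 2 gives the smaller bound. ∎

**Proof of Theorem 2.** The upper bound is Proposition 2. The lower bound $cN^{-1/2}$ follows from (2), with all users attentive.

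For the other term, take $\epsilon=c_*\rho_{\rm user}$, $\theta_1=(1+\epsilon/\|\theta_0\|)\theta_0$ and $D=a_1-a_0$. The function $(R,t)\mapsto\tanh(Rt/2)/t$ extends smoothly to $t=0$, is positive for $R>0$, and increases in $R$. Hence $D/a_b$ is smooth and nonnegative, and it and its derivatives up to order $\lceil\beta\rceil$ are $O(\epsilon)$.

Apply Lemma 3 with $h=k$, so that $\epsilon T\le9c_*$. For small $c_*$,
$$
f^1=a_1-\tau D\qquad\text{and}\qquad f^0=a_0-\tau'D=a_1-(1+\tau')D
$$
define admissible populations under $\theta_1$ and $\theta_0$, respectively. The calculation (6), with $D$ in place of $v_2^b$, gives $mH^2(Q_{f^0},Q_{f^1})\le Cc_*^2$. The two-point method completes the proof. ∎

**Proof of Theorem 3.** For the upper bound, apply Lemma 4 to $\xi_{ji}=2z_i^{(j)}-1$ and $b=2\mu-1$. For the lower bound, repeat the preceding argument with the constant functions $a_b=2\mu_b-1$, where $\mu_1=\mu_0+\epsilon$. The ratios $D/a_b$ are then positive constants of order $\epsilon$, so the resulting attentiveness functions are constant. ∎

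**Proof of Lemma 2.** For $m\ge m_0$, at least $m/4$ users are attentive with probability at least $7/8$. Condition on such $\eta_1,\dots,\eta_m$.

With the oracle, the average of $s\mathbf 1_{U_i}(x)$ over the attentive users estimates $I_i(\theta)$ with variance at most $4/N$. With constant attentiveness, the pooled averages of $s\mathbf 1_{U_i}(x)$ and $s$ have means $\bar\eta I_i(\theta)$ and $\bar\eta(2\mu-1)$, where $\bar\eta\ge1/4$, and variances at most $1/N$. Their ratio, multiplied by $2\mu-1$, estimates $I_i(\theta)$.

In both cases, all $I_i(\theta)$ are estimated within $CN^{-1/2}$ with conditional probability at least $7/8$. Choose the best-fitting parameter in $\Theta$ and apply (10). ∎

**Proof of Corollary 1.** We have
$$
\sqrt N\rho_{\rm pool}=(nM)^{\frac1{4\beta+6}},\qquad\sqrt N\rho_{\rm user}=\frac{\sqrt M}{k^{3/2}}\in\Big[\frac{\sqrt M}{L^{3/2}},\,\sqrt M\Big].
$$
Under the conditions of part 1, the first quantity lies between $1$ and the second. Part 1 thus follows from Theorem 1 and Proposition 1. The minimum of the two quantities is bounded exactly when $M$ is bounded, which proves part 2.

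For part 3, Appendix B.2 provides $\theta_0,\theta_1\in\Theta_\mu$ at distance $\epsilon\asymp\mathcal E(\Theta_\mu)$ whose data laws have Hellinger distance at most $1/4$. By Lemma 1, the angle between them is at least $c\epsilon$. Their rankings therefore disagree on a set of $\pi$-measure at least $c'\epsilon$. A rule that errs on less than $c'\epsilon/2$ of the samples would identify the true parameter among the two. Every test fails with probability at least $3/8$ under one of them, which proves the claim. ∎
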